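\documentclass[oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

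\begin{document}

\title{\Large\bf Sparse Recovery with Outliers in $s$ Iterations: A Correction and a Short Proof for Graded Hard Thresholding Pursuit Based on LAD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Graded hard thresholding pursuit reconstructs a sparse signal without being told its sparsity $s$. Xu, Li and Zheng adapted it to the least absolute deviations (LAD) loss. Their main theorem says that a flat signal is recovered exactly at iteration $s$ from $\mathcal{O}(s\log n)$ Gaussian measurements, a constant fraction of which are outliers. We show that this is false for the algorithm as printed, which approximates each pursuit subproblem by finitely many subgradient steps. We then give a short, self-contained proof that the theorem is true when the subproblem is solved exactly. Their step size condition can then be dropped, and the conclusion holds for all flat signals at once. The proof consists of one concentration estimate, two elementary inequalities and a scalar recursion. For the printed algorithm, under a corrected step size condition, the same tools give linear convergence for general signals. For flat signals they give the exact support at iteration $s$, with an error exponentially small in the number of inner steps.

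\section{Introduction}

\subsection{Problem Setup}

Let $\bx_0\in\R^n$ have $s$ nonzero entries, and suppose that we observe
\begin{equation}\label{model}
\bb=\bA\bx_0+\bet ,
\end{equation}
where $\bA\in\R^{m\times n}$ is known and $\bet$ has at most $pm$ nonzero entries, of any size. Because of these outliers, candidates are compared through the LAD loss $\|\bb-\bA\bx\|_1$. When $s$ is unknown, one can let the candidate support grow by one index per iteration. Such a method needs at least $s$ iterations. This paper concerns the question of when $s$ iterations suffice.

\subsection{Related Work}

Two lines of work are relevant: (i) thresholding algorithms, and (ii) concentration of the LAD subgradient.

Hard thresholding pursuit and its fast variant are due to Foucart \cite{F}. Bouchot, Foucart and Hitczenko \cite{BFH} introduced the graded version for least squares and proved that it recovers a fixed flat vector in exactly $s$ iterations with high probability. Thresholded subgradient steps for the $\ell_1$ loss are analyzed in \cite{FL,SLCX}, and step sizes based on residual quantiles in \cite{HNRS}. Xu, Li and Zheng \cite{XLZ} proposed the algorithm GFHTP$_1$, which has all of these features. Their Theorem~3.5 is the LAD counterpart of the result of \cite{BFH}, and their Theorem~3.2 is a contraction estimate for general signals. We know of no other proof or correction of these two statements.

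For Gaussian measurements, the expected LAD subgradient is parallel to the error, even in the presence of outliers; see Pesme and Flammarion \cite{PF}. Uniform concentration around this expectation appears in Plan and Vershynin \cite{PV} for $\bet=\mathbf 0$. With outliers it is the Sign-RIP of Ma and Fattahi \cite{MF1,MF2}, who used it for low-rank matrices. We borrow their idea, and prove the version we need by the symmetrization and counting method of Vapnik and Chervonenkis \cite{VC}.

\subsection{Motivation and Contributions}

The argument for \cite[Theorem 3.5]{XLZ} uses restricted $1$-isometry properties of $\bA$ and of its submatrices, three quoted lemmas on sample quantiles, a sandwich inequality and a contraction estimate. It then compares two order statistics at each iteration, conditionally on the past, to show that no wrong index is ever selected. The sandwich inequality is incorrect, and the step size condition can hold only because of that error (Remark~\ref{rem:error}). A different argument is therefore needed.

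We allow wrong indices to be selected. We follow only the norm $M_k$ of the part of $\bx_0$ that the $k$-th support misses, and show that
\[
M_k\le \sqrt{s-k}\,\|\bx_0\|_\infty+\varepsilon M_{k-1}
\]
for a small $\varepsilon$. For a flat signal this makes $M_s$ smaller than every nonzero entry, so $M_s=0$. The results are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item[(a)] \textbf{A counterexample.} Theorems 3.2 and 3.5 of \cite{XLZ} are false as printed, so they cannot be proved without some change.
\item[(b)] \textbf{Exact recovery at iteration $s$.} For Theorem 3.5 one change suffices: solve the pursuit subproblem of \cite[(2.1)]{XLZ} exactly. We prove its full conclusion under weaker conditions on the parameters.
\item[(c)] \textbf{Guarantees for the printed algorithm.} With finitely many inner steps, we prove the inequality of Theorem 3.2 with a corrected rate, and the support statement of Theorem 3.5. Here a stability condition replaces the step size conditions of \cite{XLZ}.
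\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Statements about flat signals with support $S$, for $m\ge Cs\log n$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Statement & Pursuit & Step size & Conclusion\\ \hline
\cite[Theorem 3.5]{XLZ} & $L$ steps & \cite[(3.6)]{XLZ} & $S^s=S$, $\bx^s=\bx_0$ (false)\\
Theorem \ref{thm:main} & exact & any range $[\mu_-,\mu_+]$ & $S^s=S$, $\bx^s=\bx_0$\\
Theorem \ref{thm:fast} & $L$ steps & $\mu_+\psi_p(\tau)<2$ & $S^s=S$, error $\mathcal O(q^{L+1})\|\bx_0\|_\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization and Notations}

Section~\ref{sec:alg} recalls the algorithms, Section~\ref{sec:res} states the results, Section~\ref{sec:road} states the three propositions behind them, and Section~\ref{sec:con} concludes. The proofs are in the appendices. The main theorem needs only Appendices~\ref{app:pre}, \ref{app:props}, \ref{app:pursuit} and \ref{app:main}.

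We write $S=\supp(\bx_0)$ and $s=|S|\ge1$. The largest and smallest magnitudes of the nonzero entries of $\bx_0$ are $x_1^*$ and $x_s^*$. The vector $\bx_\Omega$ agrees with $\bx$ on $\Omega$ and vanishes elsewhere, and
\[
M(\Omega)=\|(\bx_0)_{\Omega^c}\|_2 .
\]
The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. Absolute values, positive parts $(\cdot)_+$ and inequalities act entrywise on vectors, and $\sign(0)=0$. The rows of $\bA$ are $\ba_1,\dots,\ba_m$. For a standard Gaussian variable $Z$ with distribution function $\Phi$, we put $F(y)=\Prob(|Z|\le y)$.

\section{Solving Algorithms}\label{sec:alg}

\subsection{Parameter Description}

Fix a quantile level $\tau$. Given $\bx$, let $\mathbf r=\bb-\bA\bx$, and let $\theta_\tau$ be the least number such that $|r_i|\le\theta_\tau$ for at least $\tau m$ indices. The truncated residual and the subgradient step of \cite{XLZ} are
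\[
Q(\bx)=\sum_{i:\,|r_i|\le\theta_\tau}|r_i|,\qquad
G_\mu(\bx)=\bx+\mu\sqrt{\pi/2}\;Q(\bx)\,\bA^\top\sign(\bb-\bA\bx).
\]

\subsection{Graded Pursuit, Exact and Fast}

Start from $\bx^0=\mathbf 0$ and $S^0=\emptyset$. Iteration $k\ge1$ selects the support
\begin{equation}\label{select}
\bv^k=G_{\mu_{k,0}}(\bx^{k-1}),\qquad S^k=\supp\mathcal H_k(\bv^k).
\end{equation}
\emph{Exact pursuit} then solves the subproblem in the second line of \cite[(2.1)]{XLZ}, which is a linear program:
\begin{equation}\label{exact}
\bx^k\in\arg\min\{\|\bb-\bA\bx\|_1:\ \supp(\bx)\subseteq S^k\}.
\end{equation}
Any minimizer may be taken. \emph{Fast pursuit} replaces \eqref{exact} by $L\ge0$ subgradient steps:
\begin{equation}\label{fast}
\bu^{k,1}=(\bv^k)_{S^k},\qquad \bu^{k,l+1}=\big(G_{\mu_{k,l}}(\bu^{k,l})\big)_{S^k}\quad(1\le l\le L),\qquad \bx^k=\bu^{k,L+1}.
\end{equation}
The pair \eqref{select}, \eqref{fast} is GFHTP$_1$ \cite[(2.5)]{XLZ}. Like the theorems of \cite{XLZ}, ours concern these sequences without stopping tolerances. We abbreviate $M_k=M(S^k)$.

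\section{Theoretical Results}\label{sec:res}

\subsection{Foundational Assumptions}

Throughout, $n\ge2$ and the following hold.
\begin{itemize}
\item[(i)] The entries of $\bA$ are independent $\mathcal N(0,m^{-2})$ variables.
\item[(ii)] The vector $\bet$ is fixed and has at most $pm$ nonzero entries, and $0<\tau<1-p$.
\item[(iii)] The coefficients $\mu_{k,l}$ lie in a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$. They may depend on the data.
\end{itemize}
By conditioning, (ii) covers any $\bet$ independent of $\bA$. This is also the setting of the proofs and experiments in \cite{XLZ}. Outliers chosen after seeing $\bA$ are a different problem, in which $\ell_1$ regression breaks down at $p\approx0.239$ \cite{KP}.

The size of $Q$ is governed by the function
\[
\psi_p(\tau)=\int_0^\infty\big(\tau-(1-p)F(y)\big)_+\,dy=(1-p)\sqrt{2/\pi}\,\big(1-e^{-z^2/2}\big),\qquad F(z)=\frac{\tau}{1-p},
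\]
which is positive and continuous on $0<\tau<1-p$. We set
\[
\alpha_-=(1-p)\mu_-\psi_0(\tau),\qquad \alpha_+=\mu_+\psi_p(\tau),\qquad q_0=\max\{1-\alpha_-,\ \alpha_+-1\}.
\]
Then $0<\alpha_-\le\alpha_+$, and $q_0<1$ exactly when $\alpha_+<2$. The positive constants $C$ and $c$ depend only on $\tau,p,\mu_\pm$ and on those of $\lambda,q,\delta$ that occur in the statement.

\subsection{Error Estimation for General Sparse Signals}

We begin with the corrected form of \cite[Theorem 3.2]{XLZ}.

\begin{theorem}\label{thm:general}
Suppose that $\alpha_+<2$, and fix $q\in(q_0,1)$. Let $s\le K\le n$ and $m\ge CK\log n$. With probability at least $1-e^{-cm}$, for all $\bx_0$ with $s$ nonzero entries, all $L\ge0$ and all $s\le k\le K$, the iterates of GFHTP$_1$ satisfy
\begin{equation}\label{linear}
\|\bx_0-\bx^k\|_2\le\frac{q^{k-s+1}}{(1-q)^3}\,x_1^*
\end{equation}
and, with $\rho=q^2$,
\begin{equation}\label{contract}
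\|\bx_0-\bx^k\|_2^2\le\frac{\rho^{L+1}(1-3\rho)+2\rho}{1-\rho}\,\|\bx_0-\bx^{k-1}\|_2^2 .
\end{equation}
\end{theorem}

Inequality \eqref{contract} is \cite[(3.3)]{XLZ} with a different $\rho$. It is a contraction only for $\rho<1/3$, whereas \eqref{linear} gives geometric decay for every $q<1$.

\subsection{Exact Recovery for Structured Sparse Signals}

The next statement is the main theorem.

\begin{theorem}\label{thm:main}
Let $\lambda\ge1$ and $m\ge Cs\log n$. With probability at least $1-e^{-cm}$, for all $\bx_0$ with $s$ nonzero entries and $x_1^*\le\lambda x_s^*$, the iteration \eqref{select}, \eqref{exact} gives
\[
S^s=\supp(\bx_0),\qquad \bx^s=\bx_0 .
\]
Moreover, $s$ is the first $k$ with $Q(\bx^k)=0$, so the iteration can be stopped without knowing $s$.
\end{theorem}

\begin{remark}\label{rem:cover}
Theorem~\ref{thm:main} covers every choice of parameters allowed in \cite[Theorem 3.5]{XLZ}. That paper takes $p<\tau<1-p$, and its condition (3.6) on $\mu=\mu_{k,0}>0$ reads
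\begin{equation}\label{their}
0<\beta':=1+2a_0^2\mu^2-2b_0\mu<\frac1{2+\lambda^2},
\end{equation}
where
\[
a_0=\tau\Big(\Phi^{-1}\big(\tfrac{1+\tau+p}{2}\big)+\epsilon\Big)(1+\delta_s),\qquad
b_0=c_0\sqrt{2/\pi}\,\Big(\tau-\frac{|T_1|}m\Big)(1-\delta_s).
\]
Here $\epsilon>0$ is small, $T_1$ is a subset of $\supp(\bet)$, and $\delta_s$ is the largest value of $|\sqrt{\pi/2}\,\|\bA\bh\|_1-1|$ over $s$-sparse unit vectors $\bh$. The number $c_0=(2-2p)(1-\delta_s)-(1+\delta_s)$ lies in $(0,1]$ under the hypothesis made there on $p$. Thus $b_0\le\tau$, and $a_0\ge\tau^2$ because $F(y)\le y$. Now $\beta'<1/3$ forces $1/3<\mu<\tau^{-3}$, so assumption (iii) holds. Finally, $1-e^{-cm}\ge1-n^{-cC}$, which is the form of the probability claimed there.
\end{remark}

For the printed algorithm we obtain the following.

\begin{theorem}\label{thm:fast}
Suppose that $\alpha_+<2$, and fix $q\in(q_0,1)$ and $\lambda\ge1$. Let $m\ge Cs\log n$. With probability at least $1-e^{-cm}$, for all $\bx_0$ as in Theorem~\ref{thm:main} and all $L\ge0$, GFHTP$_1$ gives
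\[
S^s=\supp(\bx_0),\qquad \|\bx_0-\bx^s\|_2\le\frac{q^{L+1}}{(1-q)^3}\,x_1^* .
\]
\end{theorem}

\begin{remark}
The condition $\alpha_+<2$ holds in the four numerical examples of \cite[Remarks 3.4 and 3.6]{XLZ}. For $(\tau,p)=(0.5,0.05)$, $(0.1,0.2)$, $(0.4,0.01)$, $(0.1,0.15)$, it allows $\mu_+=11$, $250$, $19$, $270$, while the ranges listed there end near $3.3$, $50$, $4.9$, $43$. For $p\le0.4$ it also allows $\tau=1/2$, $\mu=6$, the choice used in their experiments. It is not implied by \eqref{their}, which admits some step sizes for which the inner loop diverges (see the end of Appendix~\ref{app:counter}).
\end{remark}

\subsection{Why the Printed Statements Must Be Changed}

\begin{proposition}\label{prop:counter}
Run GFHTP$_1$ with $\bx_0=(1,0,\dots,0)^\top$, $\bet=\mathbf 0$, $p=0$, $\tau=0.4$ and all $\mu_{k,l}=1.6$, and take $\epsilon=0.001$ and $\lambda=1$. With probability tending to one as $m/\log n\to\infty$, the hypotheses of \cite[Theorem 3.5]{XLZ} hold, as do those of \cite[Theorem 3.2]{XLZ} at $k=1$. However:
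\begin{itemize}
\item[\rm(i)] $\Prob(\bx^1=\bx_0)=0$ for all $m$, $n$ and $L$;
\item[\rm(ii)] for $L=1$, inequality (3.3) of \cite{XLZ} fails at $k=1$ with probability tending to one.
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:error}
The faulty step is the lower bound for $Q$ in \cite[Proposition 4.1(ii)]{XLZ}. It applies an isometry estimate for a fixed set of rows to the rows with the smallest residuals. For $p=0$ and $\tau=0.4$, that proposition places $Q(\bx)/\|\bx_0-\bx\|_2$ above about $0.32$ and below about $0.21$. The true value is close to $\psi_0(0.4)\approx0.10$. Moreover, $\beta'\ge1-b_0^2/(2a_0^2)$, so \eqref{their} requires $b_0>a_0$. This happens only if the claimed lower bound exceeds the claimed upper bound. Inserting valid bounds into that proof would leave no admissible step size.
\end{remark}

\section{The Roadmap and Keystone of the Proofs}\label{sec:road}

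\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{thm:general}}

The three theorems use probability only through the first proposition. It says that a subgradient step adds a multiple of the error, up to a small perturbation.

\begin{proposition}[One step]\label{prop:step}
Let $\delta>0$, $1\le K\le n$ and $m\ge CK\log n$. With probability at least $1-e^{-cm}$, the following holds for all $K$-sparse $\bx_0,\bx$ and all $\mu\in[\mu_-,\mu_+]$. With $\bh=\bx_0-\bx$, there are $\alpha$ and $\be$ such that
\begin{equation}\label{step}
G_\mu(\bx)=\bx+\alpha\bh+\be,\qquad \alpha_--\delta\le\alpha\le\alpha_++\delta,\qquad \max_{|\Lambda|\le2K}\|\be_\Lambda\|_2\le\delta\|\bh\|_2 .
\end{equation}
Furthermore, $Q(\bx)=0$ if and only if $\bh=\mathbf 0$.
\end{proposition}

The second proposition extends to $k<s$ the comparison of missed and wrongly selected indices in \cite{F}.

\begin{proposition}[Thresholding]\label{prop:thr}
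Let $\gamma>0$ and $\bz\ge\mathbf 0$. Suppose that $|\bv|\ge\gamma|\bx_0|-\bz$ on $S$ and $|\bv|\le\bz$ off $S$. Then $\Omega=\supp\mathcal H_k(\bv)$ satisfies
\[
M(\Omega)\le\sqrt{(s-k)_+}\;x_1^*+\frac{\sqrt2}{\gamma}\|\bz_{S\cup\Omega}\|_2 .
\]
\end{proposition}

For fast pursuit, the error on the current support need not be small. What stays small is its excess $(|\bh|-|\bx_0|)_+$, and this is enough to apply Proposition~\ref{prop:thr}. One recursion then gives both Theorem~\ref{thm:general} and Theorem~\ref{thm:fast}.

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{thm:main}}

For exact pursuit, the error on the current support is small.

\begin{proposition}[Pursuit]\label{prop:pursuit}
Assume the event of Proposition~\ref{prop:step}, with $K\ge s$ and $\delta\le\alpha_-/4$. If $|\Omega|\le K$ and $\bx$ minimizes $\|\bb-\bA\bx\|_1$ among vectors supported in $\Omega$, then
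\[
\|(\bx_0-\bx)_\Omega\|_2\le\frac{4\delta}{\alpha_-}M(\Omega).
\]
\end{proposition}

The proof of the main theorem has three steps.
\begin{itemize}
\item[(a)] By Propositions~\ref{prop:step} and \ref{prop:pursuit}, $\bv^k$ is close to $\bx_0$ on $S^{k-1}$ and to $\alpha\bx_0$ elsewhere.
\item[(b)] Proposition~\ref{prop:thr} then gives $M_k\le\sqrt{s-k}\,x_1^*+\varepsilon M_{k-1}$, and hence $M_s<x_s^*$.
\item[(c)] Therefore $M_s=0$, and Proposition~\ref{prop:pursuit} gives $\bx^s=\bx_0$.
\end{itemize}

\section{Conclusions}\label{sec:con}

Graded hard thresholding with exact LAD pursuit recovers all flat signals in exactly $s$ iterations, for any outlier fraction $p<1-\tau$ and any fixed range of step size coefficients. With finitely many inner steps, the exact equality claimed in \cite{XLZ} fails. For stable step sizes the support is still found at iteration $s$, and the remaining error decays geometrically in the number of inner steps.

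\appendix
\section*{Appendices}

\section{Proof for General Sparse Signals}

\subsection{Preliminaries}\label{app:pre}

The following three facts are standard. We include their proofs.

\begin{lemma}\label{lem:count}
The signs of $j$ affine functions on $\R^d$ form at most $(2j+1)^d$ patterns in $\{-1,0,1\}^j$.
\end{lemma}
\begin{proof}
Let $P(j,d)$ be the maximal number, so that $P(0,d)=P(j,0)=1$. Each pattern of the first $j-1$ functions is taken on a convex set. The last function splits this set only if its zero set is a hyperplane meeting the set, and then into at most three parts. Hence $P(j,d)\le P(j-1,d)+2P(j-1,d-1)$, and the bound follows by induction.
\end{proof}

\begin{lemma}\label{lem:dev}
For $1\le i\le m$, let $W_i\in\R$ and $\sigma_i(\nu)\in\{-1,0,1\}$ be functions of the row $\ba_i$, where $\nu$ is a parameter. Suppose that $\E\cosh(tW_i)\le e^{t^2/2}$ for all $t$, and that for each $\bA$ the vector $(\sigma_i(\nu))_i$ takes at most $N$ values. Then, for $\xi>0$,
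\[
D=\sup_\nu\frac1m\sum_i\big(W_i\sigma_i(\nu)-\E W_i\sigma_i(\nu)\big)
\quad\text{satisfies}\quad \Prob(D>\xi)\le Ne^{-m\xi^2/8}.
\]
\end{lemma}
\begin{proof}
Let $\chi_i$ be independent uniform signs and let $t>0$. By Jensen's inequality, $\E e^{tmD}$ does not decrease when each mean is replaced by an independent copy of the term. The resulting differences are symmetric, so they may be multiplied by $\chi_i$. Separating the two copies by convexity gives the first inequality in
\[
\E e^{tmD}\le\E\sup_\nu\exp\Big(2t\sum_i\chi_iW_i\sigma_i(\nu)\Big)\le N\,\E\prod_i\cosh(2tW_i)\le Ne^{2mt^2}.
\]
For the second, fix $\bA$, bound the supremum by the sum over the patterns, and average over the $\chi_i$. Now apply Markov's inequality with $t=\xi/4$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $0<q<1$, $\beta\ge0$ and $K\ge s$. If $Y_0\le\beta\sqrt s$ and $Y_k\le qY_{k-1}+\beta\sqrt{(s-k)_+}$ for $1\le k\le K$, then $Y_k\le\beta q^{k-s+1}/(1-q)^2$ for $s-1\le k\le K$.
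\end{lemma}
\begin{proof}
We have $Y_{s-1}\le\beta\sum_{j=1}^sq^{j-1}\sqrt j\le\beta/(1-q)^2$, and $Y_k\le qY_{k-1}$ for $k\ge s$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:step} and \ref{prop:thr}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:step}]
The residual is $\mathbf r=\bA\bh+\bet$. If $\bh=\mathbf 0$, more than $\tau m$ of its entries vanish, so $Q(\bx)=0$ and \eqref{step} holds with $\be=\mathbf 0$. For $\bh\ne\mathbf 0$ and $y\ge0$, put
\[
\bg(\bh)=\sqrt{\pi/2}\,\bA^\top\sign(\mathbf r),\qquad
\widehat F_{\bh}(y)=\frac1m\,\#\{i:\ m|r_i|\le y\|\bh\|_2\}.
\]

\emph{Expectations.} For fixed $\bh$, the variable $mr_i/\|\bh\|_2$ has the law of $Z+c_i$, where $c_i=m\eta_i/\|\bh\|_2$ vanishes for at least $(1-p)m$ indices. The component of $\ba_i$ orthogonal to $\bh$ is centered and independent of $r_i$. Also $\E[Z\sign(Z+c_i)]=\sqrt{2/\pi}\,e^{-c_i^2/2}$ and $\Prob(|Z+c_i|\le y)\le F(y)$. Therefore
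\begin{equation}\label{means}
\E\bg(\bh)=\kappa\frac{\bh}{\|\bh\|_2}\ \text{ with }\ \kappa=\frac1m\sum_ie^{-c_i^2/2}\in[1-p,1],
\qquad (1-p)F\le\E\widehat F_{\bh}\le F .
\end{equation}

\emph{Deviations.} Apply Lemma~\ref{lem:count} to the $2m$ affine functions $(\bh,t)\mapsto r_i\pm t$, for each choice of the support of $\bh$. As $\bh$ ranges over $2K$-sparse vectors and $t$ over $\R$, each of the vectors $(\sign r_i)_i$ and $(\mathbb I_{\{|r_i|\le t\}})_i$ thus takes at most $N=n^{2K}(4m+1)^{2K+1}$ values.

By the volume bound, the unit sphere of $\R^d$ has a $1/2$-net of at most $5^d$ points $\bu$, and $\|\by\|_2\le2\max_{\bu}\langle\bu,\by\rangle$ for all $\by\in\R^d$. Take such a net in every coordinate subspace of dimension $\min\{2K,n\}$. Use Lemma~\ref{lem:dev} with $W_i=m\langle\ba_i,\bu\rangle$ and $\sigma_i=\sign r_i$ for each net point $\bu$. Use it twice more with $W_i\equiv\pm1$ and $\sigma_i=\mathbb I_{\{|r_i|\le t\}}$. We obtain
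\begin{equation}\label{devs}
\|(\bg(\bh)-\E\bg(\bh))_\Lambda\|_2\le3\xi,\qquad |\widehat F_{\bh}(y)-\E\widehat F_{\bh}(y)|\le\xi
\end{equation}
for all $2K$-sparse $\bh\neq\mathbf 0$, all $|\Lambda|\le2K$ and all $y\ge0$, except with probability at most $((5n)^{2K}+2)Ne^{-m\xi^2/8}$. The logarithm of the prefactor is $\mathcal O(K\log n+K\log(m/K))$. So this probability is at most $e^{-m\xi^2/16}$ when $m\ge C(\xi)K\log n$.

\emph{The step size.} Take $\xi$ with $0<\tau-\xi$ and $\tau+3\xi<1-p$. Let $\theta$ be the least $y$ with $\widehat F_{\bh}(y)\ge\tau$. Since $\widehat F_{\bh}$ is within $\xi$ of a continuous distribution function, its jumps are at most $2\xi$. Hence $\tau\le\widehat F_{\bh}(\theta)\le\tau+2\xi$, and \eqref{means} and \eqref{devs} give
\begin{equation}\label{sandwich}
\frac{Q(\bx)}{\|\bh\|_2}=\int_{[0,\theta]}y\,d\widehat F_{\bh}(y)=\int_0^\infty\big(\widehat F_{\bh}(\theta)-\widehat F_{\bh}(y)\big)_+\,dy\ \in\ \big[\psi_0(\tau-\xi),\ \psi_p(\tau+3\xi)\big].
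\end{equation}
In particular $Q(\bx)>0$. Finally, $G_\mu(\bx)-\bx=\mu Q(\bx)\bg(\bh)=\alpha\bh+\be$ with
\[
\alpha=\mu\kappa\,Q(\bx)/\|\bh\|_2,\qquad \be=\mu Q(\bx)\big(\bg(\bh)-\E\bg(\bh)\big).
\]
By \eqref{means}--\eqref{sandwich} and the continuity of $\psi_0$ and $\psi_p$, these satisfy \eqref{step} once $\xi$ is small in terms of $\delta,\tau,p,\mu_\pm$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thr}]
If $|\Omega|<k$, then $\bv$ vanishes off $\Omega$, so $\gamma|\bx_0|\le\bz$ on $S\setminus\Omega$ and we are done. Otherwise $|S\setminus\Omega|=|\Omega\setminus S|+s-k$. Set aside $(s-k)_+$ indices of $S\setminus\Omega$; they contribute at most $\sqrt{(s-k)_+}\,x_1^*$ to $M(\Omega)$. Match the remaining indices $j$ with distinct indices $i\in\Omega\setminus S$. Since $i$ was selected and $j$ was not,
\[
\gamma|(\bx_0)_j|\le|v_j|+z_j\le|v_i|+z_j\le z_i+z_j .
\]
Square, use $(z_i+z_j)^2\le2z_i^2+2z_j^2$, and sum over the pairs.
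\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
Choose $\varepsilon\in(0,1)$ so small that $q'=q_0+\varepsilon$ satisfies
\begin{equation}\label{epsilon}
q'+2\varepsilon+\frac{\sqrt2\,\varepsilon}{(1-q)^2}\le q .
\end{equation}
Work on the event of Proposition~\ref{prop:step} with $\delta=\varepsilon^2$, so that $|1-\alpha|\le q'$. To a vector $\bx$ associate
\[
\bh=\bx_0-\bx,\qquad \bw=(|\bh|-|\bx_0|)_+,\qquad V(\bx)=\|\bw\|_2+\varepsilon\|\bh\|_2 .
\]
Each of the $L+1$ steps of iteration $k$ sends a $K$-sparse vector $\bx$ to $\bx'=\bv_{S^k}$, where $\bv=G_\mu(\bx)$. Since $\bx_0-\bv=(1-\alpha)\bh-\be$,
\begin{equation}\label{entry}
|\bx_0-\bv|\le q'|\bh|+|\be|\le q|\bx_0|+\bz,\qquad\text{where }\bz=q'\bw+|\be| .
\end{equation}
Let $\bh'$ and $\bw'$ be associated with $\bx'$. On $S^k$ we have $\bh'=\bx_0-\bv$ and $\bw'\le\bz$. Off $S^k$ we have $\bh'=\bx_0$ and $\bw'=\mathbf 0$. Thus
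\begin{equation}\label{two}
\|\bw'\|_2\le q'\|\bw\|_2+\varepsilon^2\|\bh\|_2,\qquad
\|\bh'\|_2^2\le(q'+\varepsilon^2)^2\|\bh\|_2^2+M_k^2,
\end{equation}
and so $V(\bx')\le(q'+2\varepsilon)V(\bx)+\varepsilon M_k$. Write $V_k=V(\bx^k)$. After the $L+1$ steps,
\[
V_k\le(q'+2\varepsilon)V_{k-1}+\frac{\varepsilon M_k}{1-q}.
\]
At the first of these steps $\|\bz_{S\cup S^k}\|_2\le V_{k-1}$. By \eqref{entry}, Proposition~\ref{prop:thr} applies with $\gamma=1-q$ and gives
\begin{equation}\label{missed}
M_k\le\sqrt{(s-k)_+}\;x_1^*+\frac{\sqrt2}{1-q}V_{k-1}.
\end{equation}
With \eqref{epsilon}, the last two displays yield $V_k\le qV_{k-1}+\varepsilon x_1^*\sqrt{(s-k)_+}/(1-q)$. As $V_0=\varepsilon\|\bx_0\|_2$, Lemma~\ref{lem:rec} shows that
\begin{equation}\label{Vbound}
\varepsilon\|\bx_0-\bx^k\|_2\le V_k\le\frac{\varepsilon\,q^{k-s+1}}{(1-q)^3}\,x_1^*\qquad(s-1\le k\le K).
\end{equation}
This proves \eqref{linear}.

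Inequality \eqref{contract} follows as in \cite{F,XLZ}. For $k\ge s$, Proposition~\ref{prop:thr} with $\gamma=1$ and $\bz=|\bx_0-\bv^k|$ gives $M_k^2\le2\rho\|\bx_0-\bx^{k-1}\|_2^2$. By \eqref{two}, each step satisfies $\|\bh'\|_2^2\le\rho\|\bh\|_2^2+M_k^2$. The $L+1$ steps produce the factor $\rho^{L+1}+2\rho(1+\rho+\dots+\rho^L)$, which is the one in \eqref{contract}.
\end{proof}

\section{Proof for Structured Sparse Signals}

\subsection{Proof of Proposition \ref{prop:pursuit}}\label{app:pursuit}

\begin{proof}
Let $\by$ be the midpoint of $\bx$ and $(\bx_0)_\Omega$, and let $\bu=\by-\bx=(\bx_0-\by)_\Omega$. Minimality of $\bx$ and the subgradient inequality at $\by$ give
\[
0\ge\|\bb-\bA\bx\|_1-\|\bb-\bA\by\|_1\ge\langle\bA^\top\sign(\bb-\bA\by),\bu\rangle .
\]
Hence, by \eqref{step} at $\by$,
\[
0\ge\langle G_{\mu_-}(\by)-\by,\bu\rangle\ge\alpha\|\bu\|_2^2-\delta\big(\|\bu\|_2+M(\Omega)\big)\|\bu\|_2 .
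\]
Since $\alpha-\delta\ge\alpha_-/2$, we get $\|\bu\|_2\le2\delta M(\Omega)/\alpha_-$. Finally, $(\bx_0-\bx)_\Omega=2\bu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $\gamma=\min\{1,\alpha_-/2\}$, $B=2+4(1+2\alpha_+)/\alpha_-$ and $\varepsilon=1/(3\lambda)$. Choose $\delta\le\alpha_-/4$ with $\sqrt2B\delta/\gamma\le\varepsilon$, and work on the event of Proposition~\ref{prop:step} with $K=s$.

Let $1\le k\le s$, $\Omega=S^{k-1}$ and $\bh=\bx_0-\bx^{k-1}$. Proposition~\ref{prop:pursuit} gives $\|\bh_\Omega\|_2\le4\delta M_{k-1}/\alpha_-$, and hence $\|\bh\|_2\le2M_{k-1}$. Since $\bh=\bx_0$ off $\Omega$, equation \eqref{step} reads
\[
\bv^k=(\bx_0)_\Omega+\alpha(\bx_0)_{\Omega^c}+\big[(\alpha-1)\bh_\Omega+\be\big],\qquad \gamma\le\alpha\le2\alpha_+ .
\]
Let $\bz$ be the absolute value of the bracket. Then $\|\bz_{S\cup S^k}\|_2\le B\delta M_{k-1}$, and Proposition~\ref{prop:thr} gives
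\[
M_k\le\sqrt{s-k}\;x_1^*+\varepsilon M_{k-1}.
\]
As $M_0\le\sqrt s\,x_1^*$, Lemma~\ref{lem:rec} yields
\[
M_s\le\frac{\varepsilon\,x_1^*}{(1-\varepsilon)^2}\le\frac{3x_1^*}{4\lambda}<x_s^* .
\]
A single missed index would give $M_s\ge x_s^*$, so $S\subseteq S^s$. Since $|S^s|\le s$, we have $S^s=S$. Now $M_s=0$, and Proposition~\ref{prop:pursuit} gives $\bx^s=\bx_0$. For $k<s$ the vector $\bx^k$ has too few nonzero entries to equal $\bx_0$, so the assertion about $Q$ follows from Proposition~\ref{prop:step}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}

\begin{proof}
In Appendix~\ref{app:general}, take $K=s$ and require also that $\sqrt2\,\varepsilon\lambda<(1-q)^4$. By \eqref{missed} and \eqref{Vbound}, $M_s\le\sqrt2\,\varepsilon x_1^*/(1-q)^4<x_s^*$. Hence $S^s=S$ and $M_s=0$. By \eqref{two}, each of the $L+1$ steps of iteration $s$ then multiplies the norm of the error by at most $q$. By \eqref{Vbound}, this norm starts from $\|\bx_0-\bx^{s-1}\|_2\le x_1^*/(1-q)^3$.
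\end{proof}

\section{Proof of the Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
For $\bet=\mathbf 0$ we have $\langle\bg(\bh),\bh\rangle=\sqrt{\pi/2}\,\|\bA\bh\|_1$ and $\kappa=1$. So \eqref{devs} shows that $\delta_1\le\delta_2\le0.01$ with probability tending to one. The conditions on $p$ in \cite{XLZ} then hold. The set $T_1$ is empty and $\Phi^{-1}(0.7)=0.5244\ldots$, so with either $\delta_1$ or $\delta_2$ in Remark~\ref{rem:cover},
\[
0.113\le a_0^2\mu^2\le0.116,\qquad 0.980\le2b_0\mu\le1.022 .
\]
Thus $0.20<\beta'<0.26$, and \eqref{their} holds. The rate in \cite[Theorem 3.2]{XLZ} is $\rho_1=1+a_0^2\mu^2-2b_0\mu$. It lies in $(0.09,0.14)$, so the condition $0<\rho_1<1/3$ of that theorem holds too.

If $S^1\ne\{1\}$, then $\|\bx_0-\bx^1\|_2\ge1$. Suppose that $S^1=\{1\}$, and put
\[
\omega=\sqrt{\pi/2}\;Q(\mathbf 0)\,\|\bA\bx_0\|_1 .
\]
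At $\bx=(1-t)\bx_0$ the residual is $t\bA\bx_0$, so a step adds exactly $\mu\omega t$ to the first coordinate. Therefore
\begin{equation}\label{explicit}
\bx_0-\bx^1=(1-\mu\omega)^{L+1}\bx_0 .
\end{equation}

(i) The variable $\omega$ is a function of the Gaussian vector $\bA\bx_0$, homogeneous of degree two. The length of this vector has a density and is independent of its direction. Hence $\Prob(\mu\omega=1)=0$.

(ii) By \eqref{sandwich} and the law of large numbers, $\omega\to\psi_0(0.4)\approx0.1025$ in probability. For $L=1$, it follows that $\|\bx_0-\bx^1\|_2^2>0.48$ with probability tending to one. The bound in \cite[(3.3)]{XLZ} is $2\rho_1+3\rho_1^2<0.34$.
\end{proof}

The absence of outliers is not essential. For the same signal and any $\bet$ satisfying assumption (ii), \eqref{step} shows that a step on the support $\{1\}$ multiplies the error by at least $1-\alpha_+-2\delta$. So exact recovery fails with high probability whenever $\alpha_+<1$. This includes the whole example $\tau=0.4$, $p=0.01$, $1.4444<\mu<4.8518$ of \cite[Remark 3.6]{XLZ}, where $\alpha_+<0.51$.

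Formula \eqref{explicit} also shows that the constant $2$ in Theorems~\ref{thm:general} and \ref{thm:fast} cannot be increased. If $p=0$ and $\mu\psi_0(\tau)>2$, then $|1-\mu\omega|>1$ with high probability. For instance, $\tau=0.1$ and $\mu=500$ give $\mu\psi_0(\tau)\approx3.1$, although $\beta'\approx0.17$ satisfies \eqref{their} for $\lambda=1$ when $\epsilon$ and $\delta_s$ are negligible.

\end{document}
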